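\documentclass[10pt]{article}
\usepackage[inner=2cm,outer=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\vS}{\mathbf{S}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{A Short Proof of the Stackelberg Characterization for Binary Gaussian Signaling under Subjective Priors and Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A power-limited transmitter sends one of two deterministic signals through Gaussian noise to a Bayesian detector, and each party has its own priors and costs. Sar{\i}ta\c{s}, Gezici and Y\"uksel determined the Stackelberg equilibria of this game by a nested case analysis. We give a self-contained proof of their theorem in under a page. Once the hypotheses and decisions are suitably labeled, the whole equilibrium table is read from one function: its derivative has the sign of an affine function of the squared signal separation, and its increment from zero to full separation gives the remaining criterion. The theorem needs fair tie-breaking in one degenerate situation. This is implicit in the original, and we show that it cannot be dropped. As a consequence, for a fixed receiver who uses a likelihood ratio test, and for fixed noise and power limits, the equilibrium signals are unaffected by small perturbations of the transmitter's priors and costs around the team setup.
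\end{abstract}

\noindent\textbf{\textit{Index terms---}} Signal detection, signaling games, Stackelberg equilibrium, subjective priors.

\section{INTRODUCTION}

When a transmitter and a receiver agree on priors and costs, the best two signals for a Gaussian channel are as far apart as the power limits allow. When they disagree, a transmitter who commits to its signals may prefer the largest separation, no separation, or an intermediate one. The main theorem of Sar{\i}ta\c{s}, Gezici and Y\"uksel \cite[Theorem~3.1]{SGY} says which of these occurs. The purpose of this paper is to give a simpler proof of that theorem. We begin with the model and with the earlier work.

\subsection{Notation}

The standard Gaussian density is $\varphi(x)=e^{-x^2/2}/\sqrt{2\pi}$, and $\Q(x)=\int_x^\infty\varphi(s)\,\mathrm{d}s$. We take $\sgn(0)=0$. The superscripts $t$ and $r$ refer to the transmitter and the receiver. A prime denotes differentiation with respect to the separation $d$ defined below.

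\subsection{Preliminaries}\label{sec:prelim}

The receiver observes
\[
\Hyp_i:\quad Y=S_i+N,\qquad i\in\{0,1\},\qquad N\sim\mathcal{N}(0,\sigma^2),\quad\sigma>0,
\]
and $p_i$ is the density of $Y$ under $\Hyp_i$. The transmitter selects real numbers $S_0,S_1$ with $S_i^2\le P_i$, where $P_0,P_1\ge0$ are not both zero. The separation $d\triangleq|S_1-S_0|/\sigma$ therefore ranges over $[0,d_{\max}]$, where $d_{\max}\triangleq(\sqrt{P_0}+\sqrt{P_1})/\sigma$. The receiver selects the set $\Gamma_1$ of observations on which it decides $\Hyp_1$, and decides $\Hyp_0$ elsewhere. Let $\Pp_{mi}$ be the probability of deciding $\Hyp_m$ under $\Hyp_i$.

Player $j\in\{t,r\}$ has priors $\pi_0^j,\pi_1^j$ and pays $C^j_{mi}\ge0$ when $\Hyp_m$ is decided under $\Hyp_i$. As in \cite{SGY}, $\pi_i^t=0$ if and only if $\pi_i^r=0$. Put
\[
w_0^j\triangleq\pi_0^j(C^j_{10}-C^j_{00}),\qquad
w_1^j\triangleq\pi_1^j(C^j_{01}-C^j_{11}),\qquad
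c^j\triangleq\pi_0^jC^j_{00}+\pi_1^jC^j_{01}.
\]
Since $\Pp_{0i}=1-\Pp_{1i}$, the Bayes risk $r^j=\sum_{i,m}\pi_i^jC^j_{mi}\Pp_{mi}$ of player $j$ is
\begin{equation}\label{eq:risk}
r^j=c^j+w_0^j\Pp_{10}-w_1^j\Pp_{11}
=c^j+\int_{\Gamma_1}\big(w_0^jp_0(y)-w_1^jp_1(y)\big)\,\mathrm{d}y.
\end{equation}
The receiver's threshold is $\tau\triangleq w_0^r/w_1^r$, with $\tau=\infty$ if $w_1^r=0\ne w_0^r$. All results, here and in \cite{SGY}, presuppose that $\tau$ is defined, that is, $(w_0^r,w_1^r)\neq(0,0)$.

In a \textbf{Stackelberg equilibrium}, the receiver answers every signal pair with a rule minimizing $r^r$, and the transmitter minimizes $r^t$ in anticipation of that answer. If $\tau=1$ and $S_0=S_1$, every rule is optimal for the receiver. In that situation we take the answer to be \emph{fair}, meaning $\Pp_{10}=\Pp_{11}=1/2$; the rule $\Gamma_1=\{y>S_0\}$ is an example. In a \textbf{Nash equilibrium}, the signal pair and the rule are best responses to each other, and no tie-breaking convention is imposed. An equilibrium is \emph{non-informative} if the two signals coincide or the receiver ignores $Y$, and \emph{informative} otherwise. Rules that differ on a null set are identified.

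\subsection{Related Literature}

Strategic communication without commitment goes back to Crawford and Sobel \cite{CS}. The version with commitment is the Bayesian persuasion problem of Kamenica and Gentzkow \cite{KG}, which Alonso and C\^amara \cite{AC} study under differing priors. In the game above the sender cannot choose an arbitrary experiment, and is confined to a one-parameter Gaussian family. Later work on related models treats quadratic costs with mismatched priors \cite{KSGY} and persuasion with finite sources \cite{KGY}.

The equilibria of the present game were announced in \cite{SGYconf} and derived in \cite{SGY}, which contains the only earlier proof known to us. That proof lists seven cases for the receiver, reduces the transmitter's risk to a function of $d$, and differentiates it. It then distinguishes six cases for the transmitter. The sixth, which takes most of the space, compares the risks at $d=0$ and $d=d_{\max}$. It splits into three subcases, two of which split again, and the resulting inequalities are finally merged into one criterion.

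We keep from \cite{SGY} the reduction to $d$ and the use of the sign of the derivative, and we derive both again below. The other devices are also familiar. Measuring a sender's payoff against the receiver's default action is customary in persuasion \cite{KG}, and relabeling to fix the default action is used, for example, in \cite{KGY}. The identity $\tau\varphi(u)=\varphi(v)$ below is the classical fact that the likelihood ratio equals the threshold on the decision boundary \cite{Poor}. The same cancellation is routinely used to differentiate the Black--Scholes formula.

\subsection{Contributions}

(i) We prove \cite[Theorem~3.1]{SGY} in full, directly from \eqref{eq:risk}, with its tie-breaking convention and its boundary cases made explicit. The simplification rests on two observations. First, every entry of the equilibrium table is invariant under two relabelings of the game, so the four endpoint comparisons of \cite{SGY} are a single comparison under four labelings. Second, in the right labeling and for $\tau\ne1$, the criterion in the table is a positive multiple of the transmitter's objective at $d_{\max}$, while that objective vanishes at $0$. The remaining comparison thus needs no calculation. (ii) We deduce that, for a fixed receiver with $0<\tau<\infty$ and fixed $d_{\max}$, the equilibrium separation is constant near the team setup. This qualifies the non-robustness conclusion of \cite[Section~3.2]{SGY}.

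Section~\ref{sec:stack} contains the proof and its consequences. For completeness, Section~\ref{sec:nash} recovers the scalar Nash result of \cite{SGY}, and Section~\ref{sec:ext} carries the Stackelberg proof over to vector signals and to an average power constraint. Section~\ref{sec:end} concludes.

\section{STACKELBERG GAME ANALYSIS}\label{sec:stack}

\subsection{Equilibrium Solutions}

For $0<\tau<\infty$, let $\zeta\in\{-1,1\}$ be the common sign of $w_0^r$ and $w_1^r$, and define
\[
k_0\triangleq\zeta w_0^t\tau^{-1/2},\qquad
k_1\triangleq\zeta w_1^t\tau^{1/2},\qquad
A\triangleq k_0+k_1,\qquad
B\triangleq2(k_0-k_1)\ln\tau,\qquad
d_0\triangleq\sqrt{|B/A|},
\]
with $d_0=\infty$ if $A=0\ne B$. The parameters $\tau,\zeta,k_0,k_1$ are those of \cite{SGY}. The last cell of the table also uses
\[
T\triangleq\left(\frac{k_1}{k_0\tau}\right)^{\sgn(\ln\tau)}
\Q\left(\frac{|\ln\tau|}{d_{\max}}-\frac{d_{\max}}2\right)
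-\Q\left(\frac{|\ln\tau|}{d_{\max}}+\frac{d_{\max}}2\right),
\]
where the first factor means $k_0\tau/k_1$ if $\tau<1$, and $1$ if $\tau=1$. The proof shows that $T$ is well defined wherever it is used.

\begin{thm}[{\cite[Theorem~3.1]{SGY}}]\label{thm:main}
Consider the Stackelberg game of Section~\ref{sec:prelim}, with fair tie-breaking when $\tau=1$ and $S_0=S_1$. If $\tau\le0$ or $\tau=\infty$, every equilibrium is non-informative. If $0<\tau<\infty$ and $(A,B)\ne(0,0)$, the equilibrium separations $d^*$ are exactly those in Table~\ref{tab:main}, and an equilibrium is informative if and only if $d^*>0$. If $0<\tau<\infty$ and $A=B=0$, every feasible separation is optimal.
\end{thm}

\begin{table}[ht]
\centering
\caption{The equilibrium separation for $0<\tau<\infty$ and $(A,B)\neq(0,0)$.}\label{tab:main}
\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|l|}
\hline
& $B<0$ & \multicolumn{1}{c|}{$B\ge0$}\\ \hline
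$A<0$ & $d^*=\min\{d_{\max},d_0\}$ & \multicolumn{1}{c|}{$d^*=0$}\\ \hline
$A\ge0$ & $d^*=d_{\max}$ &
\begin{tabular}{@{}l@{}}
$d_{\max}<d_0$:\quad $d^*=0$\\
$d_{\max}\ge d_0$:\quad $d^*=d_{\max}$ if $T>0$,\ \ $d^*=0$ if $T<0$,\ \ both if $T=0$
\end{tabular}\\ \hline
\end{tabular}
\end{table}

\begin{proof}
By \eqref{eq:risk}, the receiver decides $\Hyp_1$ where $w_0^rp_0-w_1^rp_1$ is negative and $\Hyp_0$ where it is positive. If $\tau\le0$ or $\tau=\infty$, then $w_0^rw_1^r\le0$, so this function has the sign of $w_0^r-w_1^r\neq0$ everywhere and the receiver ignores $Y$. Assume from now on that $0<\tau<\infty$.

\smallskip
\emph{Step 1: Labels.} Interchanging the names of the two decisions ($C^j_{0i}\leftrightarrow C^j_{1i}$) negates every $w_i^j$. It therefore reverses $\zeta$ and preserves $\tau,k_0,k_1$. Interchanging $0$ and $1$ in all indices swaps $w_0^j$ with $w_1^j$. It therefore preserves $\zeta$ and sends $(\tau,k_0,k_1)$ to $(1/\tau,k_1,k_0)$. Neither operation changes the game or any of $d,d_{\max},A,B,T$. We may thus assume $\zeta=1$ and $\tau\ge1$.

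\smallskip
\emph{Step 2: The objective.} The receiver now decides $\Hyp_1$ when $\ln(p_1(Y)/p_0(Y))>\ln\tau$. This log-likelihood ratio equals $(S_1-S_0)\big(Y-\frac{S_0+S_1}{2}\big)/\sigma^2$, which is Gaussian with variance $d^2$ and with mean $-d^2/2$ under $\Hyp_0$ and $d^2/2$ under $\Hyp_1$. For $d>0$, therefore,
\[
\Pp_{10}=\Q(u),\qquad\Pp_{11}=\Q(v),\qquad\text{where}\quad
u=\frac{\ln\tau}{d}+\frac d2,\quad v=\frac{\ln\tau}{d}-\frac d2 .
\]
As $d\downarrow0$, both probabilities tend to their values at $d=0$, namely $0$ if $\tau>1$ and $1/2$ if $\tau=1$. By \eqref{eq:risk}, the transmitter maximizes the function $G\triangleq\sqrt\tau\,(c^t-r^t)$, which is continuous on $[0,d_{\max}]$ and for $d>0$ equals
\begin{equation}\label{eq:G}
G(d)=k_1\Q(v)-k_0\tau\Q(u).
\end{equation}
Since $u^2-v^2=2\ln\tau$, we have $\tau\varphi(u)=\varphi(v)$, and so
\begin{equation}\label{eq:slope}
G'(d)=\varphi(v)\,(k_0u'-k_1v')=\frac{\varphi(v)}{2d^2}\,\big(Ad^2-B\big).
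\end{equation}

\smallskip
\emph{Step 3: The table.} If $A=B=0$, then $G$ is constant. Otherwise, \eqref{eq:slope} gives the following strict monotonicity for $d>0$:
\[
\begin{array}{c|cc}
& B<0 & B\ge0\\ \hline
A<0 & \text{rising below $d_0$, falling above $d_0$} & \text{falling}\\
A\ge0 & \text{rising} & \text{falling below $d_0$, rising above $d_0$.}
\end{array}
\]
This proves Table~\ref{tab:main} except for its last line, where it leaves only $0$ and $d_{\max}$ as candidates. In that line, if $\tau>1$, then $2k_0=A+B/(2\ln\tau)>0$, while $G(0)=0$ and, by \eqref{eq:G}, $G(d_{\max})=k_0\tau\,T$. Hence the sign of $T$ decides. If $\tau=1$, then $d_0=0$ and $G$ is rising, in agreement with $T=\Q(-d_{\max}/2)-\Q(d_{\max}/2)>0$.
\end{proof}

\begin{remark}
Fair tie-breaking does not weaken the theorem. It is implicit in Case~6(b) of the proof in \cite{SGY}, where the risk for $\tau=1$ is treated as monotone down to $d=0$, and no other fixed tie probability makes the table correct. Indeed, let $\tau=\zeta=1$, and suppose that at $d=0$ the receiver decides $\Hyp_1$ with probability $q\ne1/2$. Then $G(0)-G(0^+)=(q-\frac12)(k_1-k_0)$. Choose $k_0,k_1>0$ that make this positive. For small $d_{\max}$ the only optimal separation is then $0$, whereas the table gives $d_{\max}$.
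\end{remark}

\begin{remark}\label{rem:team}
In the team setup the two players have the same priors and costs. For $0<\tau<\infty$ this gives $k_0=k_1=\sqrt{w_0^rw_1^r}$, so $A>0=B$. By \eqref{eq:slope}, the common risk strictly decreases in $d$, and $d^*=d_{\max}$. This recovers \cite[Theorem~2.1]{SGY}.
\end{remark}

\subsection{Robustness around the Team Setup}

The team setup lies on the boundary $B=0$ between the two columns of Table~\ref{tab:main}. From this it is inferred in \cite[Section~3.2]{SGY} that the equilibrium is not robust to small perturbations. However, the two adjacent cells prescribe the same separation near that point.

\begin{cor}\label{cor:robust}
In the setting of Theorem~\ref{thm:main}, fix the receiver's priors and costs, with $0<\tau<\infty$.
\begin{itemize}
\item[(i)] For each fixed $d_{\max}>0$, the only equilibrium separation is $d_{\max}$ whenever the transmitter's priors and costs are sufficiently close to the receiver's.
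\item[(ii)] If $\tau\ne1$, there are transmitter parameters arbitrarily close to the receiver's for which $d^*=0$ once $d_{\max}$ is sufficiently small.
\end{itemize}
\end{cor}

\begin{proof}
(i) The receiver's answers do not depend on the transmitter's parameters. Hence $A$ and $r^t|_{d=0}-r^t|_{d=d_{\max}}$ are continuous in those parameters. By Remark~\ref{rem:team}, both are positive at the team setup, and so also nearby. The first inequality gives $d^*\in\{0,d_{\max}\}$, and the second excludes $0$.

(ii) Starting from the team setup, slightly increase $C^t_{10}$ or $C^t_{00}$, whichever gives $k_0-k_1$ the sign of $\ln\tau$. Then $A,B>0$, so $d_0>0$, and $d^*=0$ for $d_{\max}<d_0$.
\end{proof}

Thus robustness holds for every fixed $d_{\max}$. For $\tau\ne1$, it fails to be uniform as $d_{\max}\downarrow0$.

\subsection{Application to Two Examples}

Both motivating examples of \cite{SGY} can be read from \eqref{eq:slope}. We assume $0<\tau<\infty$.

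\subsubsection{Subjective Priors}
With common costs, $k_0,k_1>0$ and $k_0/k_1=(\pi_0^t\pi_1^r)/(\pi_1^t\pi_0^r)$. Hence $A>0$, and an intermediate separation is never optimal. The choice $d^*=0$ requires $B>0$, that is, $\ln\tau\cdot\ln(k_0/k_1)>0$.

\subsubsection{Biased Transmitter Cost}
Suppose that the priors are common and that the receiver minimizes the probability of error. Let the transmitter pay $\alpha\in[0,1]$ for a wrong decision and $1-\alpha$ for a correct one. Then $k_0=k_1=(2\alpha-1)\sqrt{\pi_0\pi_1}$, so $G'$ has the sign of $2\alpha-1$. Therefore $d^*=d_{\max}$ for $\alpha>1/2$, $d^*=0$ for $\alpha<1/2$, and all separations are optimal for $\alpha=1/2$.

\section{NASH GAME ANALYSIS}\label{sec:nash}

The Nash table of \cite[Theorem~4.1]{SGY} is indexed by the signs of two cost ratios $\xi_0,\xi_1$, which are the signs of $k_0,k_1$. What is established there can be stated as follows. The proof is the best-response argument of \cite{SGY}, shortened by normalizing first.

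\begin{thm}
Consider the scalar Nash game of Section~\ref{sec:prelim}. A non-informative equilibrium always exists, and there is no other kind if $\tau\le0$ or $\tau=\infty$. If $0<\tau<\infty$ and $k_0k_1\ne0$, an informative equilibrium exists if and only if
\begin{equation}\label{eq:nash}
\sgn(k_0)\sqrt{P_0}+\sgn(k_1)\sqrt{P_1}>0,
\end{equation}
and it is then unique up to reflection of the real line.
\end{thm}

\begin{proof}
Against equal signals some constant rule is optimal, and against a constant rule all signals are optimal. This gives a non-informative equilibrium. If $\tau\le0$ or $\tau=\infty$, the receiver always ignores $Y$, as shown above.

For the last assertion, relabel so that $\zeta=1$. Up to reflection, an informative equilibrium has $S_1>S_0$, and the best response to any such pair is a half-line $\Gamma_1=\{y>\theta\}$. Against this rule, $\Pp_{1i}=\Q((\theta-S_i)/\sigma)$ strictly increases with $S_i$. By \eqref{eq:risk}, the transmitter's only best response is $S_0=-\sgn(k_0)\sqrt{P_0}$, $S_1=\sgn(k_1)\sqrt{P_1}$, whatever the value of $\theta$. This pair is thus the only candidate, and it yields such an equilibrium exactly when it satisfies $S_1>S_0$, which is \eqref{eq:nash}.
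\end{proof}

\section{EXTENSION to VECTOR SIGNALS and an AVERAGE POWER CONSTRAINT}\label{sec:ext}

The Stackelberg extensions in \cite[Sections~5.2 and~6.2]{SGY} need only a new value of $d_{\max}$. Let the signals lie in $\mathbb{R}^n$, and let the noise be $\mathcal{N}(\mathbf{0},\Sigma)$, where $\Sigma$ has least eigenvalue $\lambda_{\min}>0$. Put $d^2\triangleq(\vS_1-\vS_0)^{\top}\Sigma^{-1}(\vS_1-\vS_0)$.

\begin{cor}
Theorem~\ref{thm:main}, with the same tie-breaking convention, holds in this model under either the constraints $\|\vS_i\|^2\le P_i$ or the constraint $\pi_0^t\|\vS_0\|^2+\pi_1^t\|\vS_1\|^2\le P_{\mathrm{avg}}$ with $P_{\mathrm{avg}}>0$. For $0<\tau<\infty$, the largest separation is, respectively,
\[
d_{\max}=\frac{\sqrt{P_0}+\sqrt{P_1}}{\sqrt{\lambda_{\min}}}
\qquad\text{or}\qquad
d_{\max}=\sqrt{\frac{P_{\mathrm{avg}}}{\pi_0^t\pi_1^t\lambda_{\min}}}\,.
\]
\end{cor}

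\begin{proof}
The log-likelihood ratio $(\vS_1-\vS_0)^{\top}\Sigma^{-1}\big(\mathbf{Y}-\frac{\vS_0+\vS_1}{2}\big)$ still has the laws $\mathcal{N}(\mp d^2/2,d^2)$. The proof of Theorem~\ref{thm:main} therefore applies once we know that $d$ ranges over $[0,d_{\max}]$. We have $d\le(\|\vS_0\|+\|\vS_1\|)/\sqrt{\lambda_{\min}}$, with equality for oppositely directed signals along an eigenvector of $\lambda_{\min}$. Under the first constraint, the maximum of $\|\vS_0\|+\|\vS_1\|$ is $\sqrt{P_0}+\sqrt{P_1}$. Under the second, the priors are positive because $0<\tau<\infty$, and the Cauchy--Schwarz inequality gives the maximum $\sqrt{P_{\mathrm{avg}}/(\pi_0^t\pi_1^t)}$, attained at full power with $\pi_0^t\|\vS_0\|=\pi_1^t\|\vS_1\|$. Scaling an extremal pair toward the origin gives every smaller separation.
\end{proof}

\section{CONCLUDING REMARKS}\label{sec:end}

Most of the branching in the earlier derivation of the Stackelberg equilibria reflects the choice of labels. Once the labels are fixed, the four cells of the equilibrium table are the four sign patterns of $Ad^2-B$, and for $\tau\ne1$ the criterion in the last cell is a positive multiple of the transmitter's gain over sending equal signals. The argument relies on the Gaussian law of the log-likelihood ratio, and we make no claim about other noise distributions or about randomized signals.

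\end{document}
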